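# On the Best Cover–Hart Constant over All Metrics

Claude

*Autonomous unpublished manuscript*

*Abstract*—Consider the nearest neighbor rule in which all observations at the minimal distance take part in a majority vote. For the Euclidean metric, Devroye found that the vote helps only on atoms, so that the asymptotic error can still be nearly twice the Bayes error. We ask how much it can help when the metric is chosen freely, but once and for all. On an uncountable Polish space, no metric lowers the factor 2 below an explicit constant $1.90170\ldots$, and this constant is attained on the Cantor set. Some metric compatible with the topology has a factor below 2 *if and only if* the space has finite topological dimension.

On $\mathbb R^d$ we construct one compatible metric that makes the rule *consistent* for every distribution with a density. It is also asymptotically strictly better than the Euclidean metric for every distribution for which improvement is possible.

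*Index Terms*—Bayes risk, Cover–Hart inequality, distance ties, nearest neighbor rule, topological dimension.

## I. Introduction

Let $\mathcal X$ be a nonempty Polish space. A *metric* on $\mathcal X$ is required to induce its topology, but need not be complete. Let $(X,\theta),(X_1,\theta_1),(X_2,\theta_2),\ldots$ be independent and identically distributed in $\mathcal X\times\{0,1\}$. Write $\mu$ for the law of $X$, $A$ for its set of atoms, and $\eta(x)=P\{\theta=1\mid X=x\}$. For Borel $B$, put

$$R^*(B)=\int_B\min(\eta,1-\eta)\,d\mu,\qquad L(B)=\int_B2\eta(1-\eta)\,d\mu .$$

The Bayes error is $R^*=R^*(\mathcal X)$.

Given a metric $\rho$, let $N_n$ be the number of indexes $i\le n$ that minimize $\rho(X,X_i)$. Let $\hat\theta$ be the majority label of these nearest neighbors, an even vote being settled by a fair coin, and put

$$L_n=P\{\hat\theta\ne\theta\mid X_1,\theta_1,\ldots,X_n,\theta_n\}.$$

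Under continuity assumptions, Cover and Hart [3] showed that the error of a single nearest neighbor tends to $L(\mathcal X)\le2R^*$. The vote is due to Stone [13]. Devroye [4, Theorem 3] obtained, for the Euclidean metric and every distribution,

$$E\{L_n\}\to R^*(A)+L(A^c).\tag{1}$$

The vote gains nothing on $A^c$ because Euclidean ties die out there. That is a feature of the metric, and another metric might keep ties alive. Let $C(\rho)$ be the least $C\le\infty$ such that

$$\limsup_{n\to\infty}E\{L_n\}\le C R^*\quad\text{for all distributions of }(X,\theta),\tag{2}$$

and let $C(\mathcal X)=\inf_\rho C(\rho)$. Can $C(\mathcal X)$ be less than 2? Can it be 1?

The closest earlier work is that of Collins, Kumari, and Pestov [2]. They exhibit a nonatomic measure on an ultrametric space with many ties along a sequence of sample sizes. There, as in [1], ties are a difficulty to be overcome in proving convergence. Consistent rules of nearest neighbor type are given in [6] and [9], but these replace the sample by a set of prototypes that depends on the data. Here the sample is left intact, and the metric depends on neither the data, nor $n$, nor the distribution. We know of no earlier bound below 2 in (2) on an uncountable space, and of no fixed metric that is consistent for all densities.

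## II. The Best Constant

Put $\alpha(x)=xe^{-x}$, $\beta(x)=(x+x^2/2)e^{-x}$, $h(x)=e^{-x}\beta(x)$, and

$$\gamma=\max_{1\le t\le2}\ \sum_{j=-\infty}^{\infty}h(2^jt)=0.90170\ldots.\tag{3}$$

**Theorem 1:** If $\mathcal X$ is uncountable, then $C(\rho)\ge1+\gamma$ for every metric $\rho$. Equality holds for $\mathcal X=\{0,1\}^{\mathbb N}$ and $\rho(x,y)=2^{-\min\{i:\,x_i\ne y_i\}}$.

*Proof:* We use Lemmas 1–3 of Section IV. An uncountable Polish space contains a nonempty perfect set, so the lower bound is the case $q=2$ of Lemma 3.

The stated metric is an ultrametric and therefore satisfies condition (5) below with $D=1$. By Lemma 1, it remains to show that

$$\limsup P\{N_n\le2,\ X\in B\}\le\gamma\mu(B)$$

for every Borel $B$. Finite disjoint unions of cylinders approximate $B$ in measure, so we may assume that $B$ is a cylinder, that is, the set of sequences with a given prefix.

Two events have vanishing probability: that $X\in B$ while $B$ contains no $X_i$, and that $X$ coincides with exactly one or two $X_i$. Outside these, suppose that $X\in B$ and $N_n\le2$. There is then a smallest cylinder $Q\subseteq B$ containing $X$ and some $X_i$. The half of $Q$ containing $X$ has no observations, and the other half has one or two.

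Let the two halves have masses $a$ and $b$, and put $t=n-2$. This configuration has probability

$$a\left[nb(1-a-b)^{n-1}+\binom n2b^2(1-a-b)^{n-2}\right]\le\frac{n^2}{t^3}\,\alpha(ta)\beta(tb).$$

Add the term with the halves exchanged, and sum over $Q\subseteq B$. By Lemma 2 the sum is bounded by a telescoping one, and is at most

$$\frac{n^2}{t^3}\,G(t\mu(B))\le\frac{n^2}{t^2}\,\gamma\mu(B).\qquad\blacksquare$$

*Remark 1:* The sum in (3) is periodic in $\log_2t$, like those that occur in the analysis of digital search [10]. Its mean is $5/(8\ln2)=0.90168\ldots$.

*Remark 2:* The constant $1+\gamma$ is also the minimum over all separable metrics on $\mathbb R^d$ that have the usual Borel sets, whatever their topology. A Borel isomorphism with $\{0,1\}^{\mathbb N}$ attains it. Conversely, by Lusin's theorem any such metric induces the usual topology on some uncountable compact set.

## III. Euclidean Space and the Role of Dimension

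By Theorem 1, no metric on $\mathbb R^d$ makes the rule universally consistent. The exceptions can nevertheless be confined to very singular distributions.

**Theorem 2:** On $\mathbb R^d$, and on $[0,1]^d$, there is a metric with the following two properties.

(a) There is $c=c(d)>0$ such that, for every distribution,

$$\limsup E\{L_n\}\le R^*(A)+L(A^c)-c\int_{A^c}\eta(1-\eta)(1-2\eta)^2\,d\mu\le(2-c)R^*.\tag{4}$$

(b) Suppose that the nonatomic part of each one-dimensional marginal of $\mu$ vanishes on Borel sets of Hausdorff dimension zero. Then, for every $\eta$, $L_n\to R^*$ in mean and in probability.

*Remark 3:* The integral in (4) is zero only if $\eta\in\{0,\frac12,1\}$ almost everywhere on $A^c$, in which case the limit in (1) is already $R^*$. In all other cases the new metric strictly improves on (1). Part (b) covers all densities, and more generally every $\mu$ whose marginals have no singular continuous part.

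*Remark 4:* Consistency of this kind is necessarily slow. For any metric, $P\{N_n=1\}/n$ is the probability that $X_n$ is strictly closer to $X$ than its predecessors. For nonatomic $\mu$ this occurs infinitely often a.s. Hence $\sum_n(E\{L_n\}-R^*)/n=\infty$ when $\eta$ is a constant in $(0,\frac12)$.

Let $\dim$ denote topological dimension [7].

**Theorem 3:** Let $m=\dim\mathcal X$.

(a) If $\mathcal X$ is countable, then $C(\mathcal X)=1$.

(b) If $\mathcal X$ is uncountable and $m=0$, then $C(\mathcal X)=1+\gamma$.

(c) If $1\le m<\infty$, then $1+73/(72\ln3)\le C(\mathcal X)<2$, the lower bound being $1.9228\ldots$. Moreover,

$$C(\mathcal X)\ge2-\frac{1+\frac23\ln^2(m+2)}{(m+2)^2}.$$

(d) If $m=\infty$, then $C(\mathcal X)\ge2$.

*Note:* In a complete separable metric space, universal consistency of the $k$-nearest neighbor rule with $k\to\infty$ and $k/n\to0$ is equivalent to sigma-finite Nagata dimension [12]. The Nagata–Ostrand theorem [11] provides, on every finite-dimensional space, a metric with a property similar to (5) below. That property does not produce ties, since the usual metric on the line has it. Theorem 3 therefore needs a different metric.

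The proofs of Theorems 2 and 3 are in the Appendix. The exact values in (c) and (d) remain undetermined.

## IV. Lemmas Needed to Prove the Theorems

The lemmas of this section are also proved in the Appendix.

Let $e_k(p)$ be the error made in predicting a Bernoulli($p$) variable by the vote of $k$ independent copies. It is classical [3], [5, ch. 5] that

$$e_1=e_2\ge e_3=e_4\ge\cdots\to\min(p,1-p).$$

Also $e_1(p)=2p(1-p)$ and $e_1(p)-e_3(p)=p(1-p)(1-2p)^2$. Thus a tie is useful only when it involves at least three neighbors.

We use the following condition: for every $y$, the space can be split into $D$ classes such that

$$\rho(x,x')\le\max(\rho(x,y),\rho(x',y))\quad\text{for }x,x'\text{ in the same class.}\tag{5}$$

**Lemma 1:** Under (5), $E\{L_n\}-E\{e_{N_n}(\eta(X))\}\to0$. Suppose in addition that, for some $\lambda\in[\frac35,1]$,

$$\limsup P\{N_n\le2,\ X\in B\}\le\lambda\mu(B)\quad\text{for all Borel }B.\tag{6}$$

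Then

$$\limsup E\{L_n\}\le R^*(A)+\int_{A^c}\big(\lambda e_1(\eta)+(1-\lambda)e_3(\eta)\big)\,d\mu\le(1+\lambda)R^*.$$

The next lemma shows, in effect, that on a binary tree the worst measure is the one that always splits its mass evenly.

**Lemma 2:** There is a function $G$ on $[0,\infty)$ with $0\le G(x)\le\gamma x$ and

$$\alpha(a)\beta(b)+\alpha(b)\beta(a)\le G(a+b)-G(a)-G(b),\qquad a,b\ge0.$$

Call a finite set *scalene* if different pairs of its points have different distances. Such sets give the lower bounds.

**Lemma 3:** Let $q\ge2$ and $h_q(x)=\beta(x)\sum_{i=1}^{q-1}e^{-ix}$. Suppose that $Y\subseteq\mathcal X$ is nonempty and closed, and that each of its nonempty relatively open subsets contains a scalene set of $q$ points. Then

$$C(\rho)\ge1+\sup_{t>0}\sum_{j=-\infty}^\infty h_q(q^jt)\qquad\text{and}\qquad C(\rho)\ge2-\frac{1+\frac23\ln^2q}{q^2}.$$

Janoš [8] proved that a nonempty separable metrizable space is zero-dimensional exactly when it has a metric with all nonzero distances distinct. We need a finite counterpart of one direction.

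**Lemma 4:** A separable metric space of dimension at least $m\ge1$ contains a scalene set of $m+2$ points.

Conversely, if a certain pattern of equal distances cannot be avoided, then ties occur among *nearest* neighbors.

**Lemma 5:** Assume (5). Suppose that any $M$ points, repetitions allowed, include five for which

$$\rho(z_1,z_2)=\cdots=\rho(z_1,z_5)\ \ge\ \rho(z_2,z_3)=\rho(z_2,z_4)=\rho(z_2,z_5).\tag{7}$$

Then (6) holds with $\lambda=1-2^{-2DM-3}$.

The rule, (5), and (7) involve only comparisons of distances. The following variant of classical metrization arguments therefore lets us disregard the triangle inequality.

**Lemma 6:** Let $K$ be compact and metrizable. Let $\Delta:K^2\to[0,\infty)$ be continuous, symmetric, and zero exactly on the diagonal. Then $\phi\circ\Delta$ is a metric on $K$ for some continuous strictly increasing $\phi$.

We now construct the metric of Theorem 2. Let $\psi$ be the Cantor function, extended by 1 on $[1,\infty)$. A *wall* with center $u$, base $[u-\ell,u+\ell]$, and height $\epsilon$ is the function

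$$g(t)=\epsilon\,\psi(|t-u|/\ell).$$

It is continuous, and locally constant on a dense open set. List the dyadic intervals as

$$S_{2^l+a}=[a2^{-l},(a+1)2^{-l}],\qquad l\ge0,\quad 0\le a<2^l.$$

Start with $r_1=1$. Stage $i\ge1$ has two steps.

1. Cut $S_i$ into finitely many intervals of length at most $r_i/2$. Inside each in turn, place the base of a wall of height $2^{-i}$, in such a way that all earlier walls are constant on this base.
2. Mark the centers of all walls placed so far and the endpoints of $S_1,\ldots,S_{4i}$. The marked points and the open intervals between them form a partition $\mathcal P_i$ of $[0,1]$. Put $n_i=i|\mathcal P_i|^d$ and $r_{i+1}=n_i^{-i}$.

The $n_i$ increase, the $r_i$ decrease, and $r_{i+1}\le3^{-i}$. For each wall let $\delta_g(s,t)=\min(g(s),g(t))$ if its center lies strictly between $s$ and $t$, and $\delta_g(s,t)=0$ otherwise. Define

$$\delta(s,t)=\max_g\delta_g(s,t),\qquad \Delta(x,y)=\max_{1\le k\le d}\delta(x_k,y_k).$$

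Each $\delta_g$ is continuous and the heights tend to zero. Hence the first maximum exists and $\delta$ is continuous. Enlarging the interval $[s,t]$ cannot decrease $\delta(s,t)$. If $s<t$, then $(s,t)$ contains some $S_i$, so $\delta(s,t)>0$. Let $\rho=\phi\circ\Delta$ be the metric on $[0,1]^d$ given by Lemma 6.

**Lemma 7:** This metric satisfies (5) with $D=2^d$, and the hypothesis of Lemma 5 with some $M=M(d)$.

By Remark 4, a point that is not an atom must pass through infinitely many periods with few ties. The construction makes these periods occur at different sample sizes in different parts of the space.

**Lemma 8:** For this metric and $\mu$ as in Theorem 2(b), $N_n\to\infty$ in probability.

## Appendix

*Proof of Lemma 1:* Let $X_{(1)}$ be the nearest neighbor of lowest index. A covering argument of the type used in [2] gives

$$P\{X_{(1)}\in B\}\le t+2D\mu(B)/t,\qquad t>0.\tag{8}$$

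To see this, call one of the points $X,X_1,\ldots,X_n$ *heavy* if more than a fraction $t$ of its nearest neighbors among the other $n$ lie in $B$. Around each heavy point draw the closed ball that just reaches these neighbors. More than a fraction $t/2$ of the points in this ball lie in $B$.

Go through the balls by decreasing radius, keeping a ball unless its center lies in one already kept. The kept balls cover all heavy points, and by (5) no point lies in more than $D$ of them. So the number of heavy points is at most $2D/t$ times the number of points in $B$. By exchangeability, $X$ is heavy with probability at most $2D\mu(B)/t$. Given $X$ and all distances $\rho(X,X_i)$, the nearest neighbors of $X$ are independent and identically distributed. Thus $P\{X_{(1)}\in B\}$ is the expected fraction of them in $B$, and (8) follows.

As in [13], take a continuous $f:\mathcal X\to[0,1]$ for which $B=\{|f-\eta|>\epsilon\}$ has measure at most $\epsilon^2$. By separability, $X_{(1)}\to X$ a.s. Applying (8) with $t=\epsilon$, and then letting $\epsilon\to0$, we obtain $E|\eta(X_{(1)})-\eta(X)|\to0$.

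Given $X$ and the distances, the votes are independent Bernoulli variables. Their common mean $\bar\eta$ is the conditional expectation of $\eta(X_{(1)})$, so $E|\bar\eta-\eta(X)|\to0$. The conditional error differs from $e_{N_n}(\bar\eta)$ by at most $|\bar\eta-\eta(X)|$. By Dini's theorem the $e_k$ converge uniformly, and so are equicontinuous. This proves the first assertion.

On $\{X\in A\}$ we have $N_n\to\infty$ a.s. Elsewhere use

$$e_{N_n}\le e_3+(e_1-e_3)I_{[N_n\le2]},$$

and apply (6) to simple functions approximating $(e_1-e_3)(\eta)I_{A^c}$. Finally, with $p=\min(\eta,1-\eta)$ and $3(1-\lambda)\le2\lambda$,

$$\begin{aligned}\lambda e_1+(1-\lambda)e_3&=p+p(1-2p)\big[\lambda+(1-\lambda)(3p-2p^2)\big]\\&\le p+\lambda p(1-2p)(1+2p)\le(1+\lambda)p.\qquad\blacksquare\end{aligned}$$

*Proof of Lemma 2:* The left side equals $ab\,w(a+b)$, where $w(x)=(2+x/2)e^{-x}$. Put $\tau(x)=\alpha(x)\beta(x)=xh(x)$ and

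$$F(x)=\sum_{j\ge1}2^j\tau(2^{-j}x),\qquad T(x)=\sum_{j\ge0}2^{-j}\tau(2^jx).$$

By (3), $F(x)+T(x)\le\gamma x$. Let $G(x)=F(x)$ for $x\le4$, and $G(x)=\gamma x-T(x)$ for $x>4$. Then $0\le G(x)\le\gamma x-T(x)$ everywhere. It therefore suffices to prove, for $0<a\le b$,

$$F(a+b)-F(a)-F(b)\ge ab\,w(a+b)\quad\text{if }a+b\le4,\tag{9}$$

$$T(a)+T(b)-T(a+b)\ge ab\,w(a+b)\quad\text{if }a+b\ge4.\tag{10}$$

Write $s=(a+b)/2$. Differentiation gives

$$\tau''(x)=(x-2)(2x^2+2x-1)e^{-2x},\qquad F^{(4)}(x)=\sum_{j\ge1}8^{1-j}v(2^{-j}x),$$

where $v(x)=(x^3-4x^2+x+3)e^{-2x}$.

We begin with (9). The cubic $e^{2x}v'(x)=-2x^3+11x^2-10x-5$ is convex on $[0,\frac32]$ and negative at both ends, so $v$ decreases there. Moreover,

$$v(\tfrac38)>1.35,\qquad v(\tfrac34)>0.42,\qquad v(1)>0,\qquad v(\tfrac32)>-0.057,$$

and $v\ge-3e^{-3}>-0.15$ on $[\frac32,2]$. It follows that

- $F^{(4)}>-0.057+0.42/8+1.35/64>0$ on $[0,3]$;
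- $F^{(4)}>0.42$ on $[1,\frac32]$;
- $F^{(4)}>-0.15$ on $[3,4]$.

Hence $F'''(x)\le F'''(y)$ whenever $0\le x\le y$ and $x+y\le4$. This is immediate if $y\le3$. If $y>3$, then $x<1$ and $\int_x^yF^{(4)}>0.21-0.15$.

For $0\le u\le s\le2$, put

$$H(u)=F(2s)-F(s-u)-F(s+u)-(s^2-u^2)w(2s).$$

We have just shown that $H'''\le0$. Since $H'(0)=0$, the ratio $H'(u)/u$ is nonincreasing, so $H$ takes its minimum at an endpoint. Now $H(s)=0$, and $H(0)=0$ because $F(2s)-2F(s)=2\tau(s)=s^2w(2s)$. This proves (9).

For (10), suppose first that $a\ge1$. Put $U(x)=T(x)-\tau(x)=T(2x)/2$. The difference between the two sides of (10) is

$$[U(a)+U(b)-2U(s)]+(\alpha(a)-\alpha(b))(\beta(a)-\beta(b)).$$

As $\tau$ is convex on $[2,\infty)$, $U$ is convex on $[1,\infty)$, and the bracket is nonnegative. The function $\alpha$ decreases on $[1,\infty)$. The function $\beta$ increases up to $\sqrt2$ and then decreases, with $\beta(1)>\beta(2)$. Since $b\ge2$, both factors of the product are nonnegative.

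Suppose now that $a<1$. Since $T$ decreases on $[\sqrt2,\infty)$, we have $T(b)\ge T(a+b)$. Since $(x-a)w(x)$ decreases for $x\ge4$,

$$b\,w(a+b)\le(4-a)w(4)<0.074\,(4-a).$$

It remains to compare this with $T(a)/a=\sum_{j\ge0}h(2^ja)$. The function $h$ is log-concave. Evaluation at the endpoints shows that it exceeds $0.17$, $0.2$, and $0.07$ on $[\frac14,\frac12]$, $[\frac12,1]$, and $[1,2]$, respectively. If $a\ge\frac12$, the sum exceeds $0.27>0.074\times3.5$. If $a<\frac12$, it exceeds $0.44>0.074\times4$. ∎

*Proof of Lemma 3:* We construct nonempty relatively open sets $U_w\subseteq Y$, indexed by words in $\{1,\ldots,q\}$, starting from $U_\emptyset=Y$. Choose a scalene set of $q$ points in $U_w$. Let $U_{w1},\ldots,U_{wq}$ be neighborhoods of these points so small that

- their closures are disjoint and lie in $U_w$;
- their diameters in a fixed complete metric are at most $2^{-|w|}$;
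- the $\rho$-diameter of each is less than the $\rho$-distance between any two;
- the $\binom q2$ distances keep their strict order when the points move within these neighborhoods.

Let $\mu$ give mass $q^{-|w|}$ to each cell $U_w$. Within the support of $\mu$, all points of a cell containing $X$ are strictly closer to $X$ than all points outside it. The cell containing $X$ and its $q-1$ siblings are strictly ordered by distance from $X$.

Take $\eta\equiv p<\frac12$. Then

$$E\{L_n\}=E\{e_{N_n}(p)\}\ge p+p(1-2p)P\{N_n\le2\}.$$

Letting $p\to0$ gives $C(\rho)\ge1+\limsup P\{N_n\le2\}$.

For each level and each $1\le i<q$, consider the event that the first $i$ of the $q$ ordered cells are empty and the next has one or two observations. These events are disjoint, and each implies $N_n\le2$. Let $n=\lfloor tq^l\rfloor$ and $l\to\infty$. The $q$ counts at level $l-j$ converge in law to independent Poisson variables of mean $x=q^jt$. The probability of the corresponding event thus tends to $e^{-ix}\beta(x)$. Summation over $i$ and $j$, with Fatou's lemma, gives the first bound.

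For the second bound use only level $l$. If $N_n\ge3$, then either all $q$ cells are empty or the first nonempty one has at least three observations. A Poisson($t$) variable $Z$ satisfies $P\{Z\ge3\}\le(t^2/6)P\{Z\ge1\}$, by termwise comparison. So the upper limit of $P\{N_n\ge3\}$ along our sequence is at most $e^{-qt}+t^2/6$. Take $t=2(\ln q)/q$. ∎

*Proof of Lemma 4:* There is a point $x$ for which all spheres $\{y:\rho(x,y)=r\}$ with small $r>0$ have dimension at least $m-1$. Otherwise every point would have arbitrarily small neighborhoods with boundaries of dimension at most $m-2$. By separability, only countably many spheres about $x$ have nonempty interior. Choose a small one, $\Sigma$, with radius $r$ and empty interior. In every neighborhood of a point of $\Sigma$, the function $\rho(x,\cdot)$ takes infinitely many values.

If $m=1$, take $y\in\Sigma$ and $y'\notin\Sigma$ with $\rho(y,y')<r/3$. Then $\{x,y,y'\}$ is scalene.

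If $m\ge2$, then $\Sigma$ has a subset of diameter less than $r/2$ and dimension at least $m-1$, because dimension is a local property. By induction this subset contains a scalene set of $m+1$ points. Move them slightly, so that their distances to $x$ become distinct and remain above $r/2$. Their mutual distances remain distinct and below $r/2$. Now adjoin $x$. ∎

*Proof of Lemma 5:* Put $k=2DM$, and consider $X,X_1,\ldots,X_{2n}$. Around each point draw the closed ball whose radius is its $k$th smallest distance to the other points. Call the point and its ball *plain* if no three other points in the ball are equidistant from the center.

No $y$ lies in more than $DM$ plain balls. Otherwise $M$ of their centers belong to one class of (5), and five of these satisfy (7). By (5), $\rho(z_1,z_2)$ is at most the radius at $z_1$ or the radius at $z_2$. In the first case $z_1$ is not plain, and in the second $z_2$ is not plain.

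Let $O\supseteq B$ be open. Every ball contained in $O$ holds at least $k$ of the points. Double counting and exchangeability give

$$k\,P\{X\text{ is plain and its ball lies in }O\}\le DM\,\mu(O).$$

The radius at $X$ tends to zero a.s. By outer regularity,

$$\limsup P\{X\in B,\ X\text{ is plain}\}\le\mu(B)/2.$$

If $X$ is not plain, there are three observations equidistant from it, with at most $k-1$ observations strictly closer. Choose $n$ of the $2n$ observations uniformly at random. With conditional probability at least $2^{-k-2}-o(1)$, the three are chosen and the closer ones are not. The chosen observations form an ordinary sample of size $n$. Therefore

$$\liminf P\{N_n\ge3,\ X\in B\}\ge2^{-k-3}\mu(B).\qquad\blacksquare$$

*Proof of Lemma 6:* We may assume that $\Delta\le1$. Put

$$\omega(b)=b+\sup\{|\Delta(x,z)-\Delta(x,y)|:\Delta(y,z)\le b\}.$$

By compactness, $\omega(b)\to0$ as $b\to0$. Take $b_0=3$, $b_1=1$, and further positive numbers with $b_{j+1}\le b_j/3$ and $\omega(b_{j+1})\le b_j$. Let $\phi(0)=0$ and $\phi(b_j)=2^{-j/2}$, and interpolate linearly. Each slope is at least $\sqrt2$ times the one to its right, so $\phi$ is concave. For $b\in[b_{j+2},b_{j+1}]$ we have $\phi(\omega(b))\le\phi(b_j)\le2\phi(b)$.

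Given $x,y,z$, assume by symmetry that $a=\Delta(x,y)\ge b=\Delta(y,z)$. By concavity,

$$\phi(\Delta(x,z))\le\phi(a+\omega(b)-b)\le\phi(a)+\phi(\omega(b))-\phi(b)\le\phi(a)+\phi(b).$$

Finally, $\phi\circ\Delta$ is continuous and $K$ is compact, so it induces the topology of $K$. ∎

*Proof of Lemma 7:* Let $x,x'$ lie in the same closed orthant with vertex $y$. The interval between $x_k$ and $x'_k$ is contained in the interval joining one of them to $y_k$. The monotonicity of $\delta$ gives (5).

The intervals $\{g<v\}$, where $g$ is a wall and $v>0$ is at most its height, are pairwise nested or disjoint. For one wall this is clear. For two walls, the later interval lies in a base on which the earlier wall is constant.

Color each quadruple $t_1<t_2<t_3<t_4$, in the manner of the Erdős–Rado canonical Ramsey theorem:

- color 1 if $\delta(t_1,t_4)=\delta(t_1,t_3)$;
- otherwise color 2 if $\delta(t_1,t_4)=\delta(t_2,t_4)$;
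- otherwise color 3.

For a quadruple of color 3, let $g$ attain $v=\delta(t_1,t_4)>0$. Then $J=\{g<v\}\subseteq(t_1,t_4)$. The point $t_3$ is not to the right of $J$, since $\delta(t_1,t_3)<v$. Likewise $t_2$ is not to the left of $J$. Thus $t_2,t_3\in J$.

It follows that no five points $t_1<\cdots<t_5$ have all their quadruples of color 3. Otherwise one of our intervals would contain $t_2,t_3$ but not $t_4$, and another would contain $t_3,t_4$ but not $t_2$.

Now take $M$ points of the cube. If five coincide, (7) holds. Otherwise at least $M/4$ are distinct. Color each pair of these by a coordinate that attains the maximum in $\Delta$. For large $M$, two applications of Ramsey's theorem give nine points on which $\Delta$ is given by a single coordinate, and whose values $t_1<\cdots<t_9$ in that coordinate have all quadruples of one color. For color 1, the points corresponding to $t_1,t_3,t_5,t_7,t_9$ satisfy (7). For color 2, take them in the reverse order. ∎

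*Proof of Lemma 8:* Let $\mu_k$ be the $k$th marginal. Call the coordinate $x_k$ *free* if it is not an atom of $\mu_k$. For $\mu$-almost every $x$, each free coordinate has two properties:

(i) $x_k$ is within $r_j$ of an endpoint of $S_j$ for only finitely many $j$;

(ii) for some $s>0$, $\mu_k([x_k-r,x_k+r])\le r^s$ for all small $r$.

Indeed, both exceptional sets have Hausdorff dimension zero. For (i), this holds because $\sum r_j^s<\infty$ for all $s>0$. For (ii), the set on which a given $s$ fails has dimension at most $s$ by the Vitali covering lemma.

Group the points $x$ according to which coordinates are free and what values the other coordinates take. There are countably many groups. Those with no free coordinate are single points, and on their union $X$ is a.s. an atom, so that $N_n\to\infty$.

Let $x$ have a free coordinate and satisfy (i) and (ii). Define $i$ by $n_i\le n<n_{i+1}$. Let $j=j(x,i)$ be the least index above $i$ such that $S_j$ contains a free coordinate of $x$, say $x_k$. Then $j\le4i$. Let $Q_i(x)$ be the intersection of the group of $x$ with the cell of the product partition $\mathcal P_i^d$ that contains $x$. We claim that

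$$\Delta(x,y)\le2^{-j}\quad\text{for all }y\in Q_i(x).\tag{11}$$

The coordinates of $x$ and $y$ that are not free agree. In a free coordinate, both lie in one element of $\mathcal P_i$. This element has no center from a stage up to $i$ in its interior, and it is disjoint from $S_{i+1},\ldots,S_{j-1}$. Only walls of stage $j$ or later can contribute, which proves (11).

By (i), for large $i$ the intervals $[x_k-r_j,x_k]$ and $[x_k,x_k+r_j]$ lie in $S_j$. Each then contains the base of a wall of height $2^{-j}$. Thus $\Delta(x,y)<2^{-j}$ implies $|y_k-x_k|<r_j$. If $j\ge i+2$, then (ii) gives, for large $i$,

$$P\Big\{\min_{l\le n}\Delta(x,X_l)<2^{-j}\Big\}\le n\,r_j^s\le n_{i+1}^{\,1-s(i+1)}\to0.$$

Also $P\{j(X,i)=i+1\}\to0$, since the length of $S_{i+1}$ tends to zero and only the nonatomic parts of the marginals count. By dominated convergence and (11), the following holds outside an event of vanishing probability: if $X$ has a free coordinate, every observation in $Q_i(X)$ is a nearest neighbor of $X$.

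Finally, for every group $\Gamma$ and constant $K$,

$$P\{X\in\Gamma,\ n\mu(Q_i(X))\le K\}\le K|\mathcal P_i|^d/n\le K/i\to0.$$

Hence the number of observations in $Q_i(X)$ tends to infinity in probability. ∎

*Proof of Theorem 2:* On the cube, Lemmas 7, 5, and 1 give (a) with $c=2^{-2DM-3}$. Lemmas 8 and 1 give $E\{L_n\}\to R^*$ in (b), which suffices because $L_n\ge R^*$. For $\mathbb R^d$, pull the metric back by a diffeomorphism $\mathbb R\to(0,1)$ in each coordinate. This preserves atoms and Hausdorff dimension. ∎

*Proof of Theorem 3:* In (a), $\mu$ is atomic and the law of large numbers applies. For the rest we use three classical facts about separable metric spaces [7]:

- A zero-dimensional space embeds in $\{0,1\}^{\mathbb N}$.
- A space of finite dimension $m$ embeds in $[0,1]^{2m+1}$.
- A countable union of closed sets of dimension less than $k$ has dimension less than $k$.

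The first fact and Theorem 1 give (b). The second and Theorem 2(a) give the upper bound in (c).

For the lower bounds, fix any metric $\rho$ and an integer $k$ with $1\le k\le m$. Let $V$ be the union of all open sets of dimension less than $k$. It is a countable union of closed sets of dimension less than $k$, so the closed set $Y=\mathcal X\setminus V$ is nonempty. If $O$ is open and $\dim(O\cap Y)<k$, the third fact gives $\dim O<k$, whence $O\cap Y=\emptyset$. Thus every nonempty relatively open subset of $Y$ has dimension at least $k$. By Lemma 4, we can apply Lemma 3 with $q=k+2$.

For $k=1$, bound the supremum in Lemma 3 from below by the mean over one period in $\ln t$:

$$C(\rho)\ge1+\frac1{\ln3}\int_0^\infty\Big(1+\frac x2\Big)(e^{-2x}+e^{-3x})\,dx=1+\frac{73}{72\ln3}.$$

The second bound of Lemma 3 completes (c) when $k=m$, and gives (d) when $k\to\infty$. ∎
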